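# The Price of an Unknown Interaction Order in Budgeted Rollouts with Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the total treatment effect from a staggered rollout on an unknown network. Treatment is irreversible, only a fraction $p$ of the population may be treated, and outcomes have interactions of an unknown order $\beta\le\bar\beta$. Existing guarantees take $\beta$ as an input, and Cortez, Eichhorn and Yu (2022) asked how to proceed without it. We determine the cost in both accuracy and stages. First, an estimator that keeps its accuracy on additive models must inflate its mean squared error at order $\beta\ge2$ by a factor of order $\beta\log(1/p)$, and a thresholding estimator attains this factor. Second, while $\beta+1$ stages suffice when the order is known, a rollout that is accurate at every order up to $\bar\beta$ needs
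$$\tilde\Theta\big(\min\{\bar\beta,\ \beta^{4/3}+\bar\beta^{1/2}\}\big)$$
stages on models of order $\beta$. A sequential rollout that validates its fit at random treatment levels attains this number. The lower bounds hold for all randomized, data-dependent rollouts, even when every individual outcome is observed.

## 1 Introduction

Many experiments release a treatment in stages, cannot withdraw it, and stop after reaching a small part of the population. For example, a platform may give a feature to 1%, 5% and then 10% of its users before deciding on a full launch. Users influence one another through a network that is often unobserved, so comparing treated and untreated users does not reveal the effect of the launch.

Cortez, Eichhorn and Yu [1] showed that the stages can replace knowledge of the network. If outcomes have interactions of order at most $\beta$, the expected average outcome is a polynomial of degree $\beta$ in the treated fraction. It can then be extrapolated from $\beta+1$ measurements. However, both the schedule and the estimator depend on $\beta$. Too small a value leaves a bias that does not vanish, and too large a value inflates the variance exponentially. They raise the choice of $\beta$ as an open question [1, Section 3.1], and their later work [2] also leaves it open.

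We answer this question for the two resources that a rollout spends. For accuracy, we show that the mean squared error at order $\beta$ grows by a factor of order $\beta\log(1/p)$. This factor depends neither on the population size nor on the largest order $\bar\beta$ that the experimenter allows for.

For stages, a natural plan is to fit a low order and add stages once the fit fails. Irreversibility obstructs this plan, because the levels that should have been measured have already passed when the failure is noticed. This has two separate costs. About $\bar\beta^{1/2}$ stages are needed even on additive models, to check that no high-order interaction is present. About $\beta^{4/3}$ stages are needed at order $\beta$, up to the ceiling $\bar\beta$, because a model of order $\beta^{4/3}$ can imitate one of order $\beta$ until it is too late. Our contributions are:

- We prove a lower bound on the trade-off between the errors at order $1$ and at order $\beta$. It holds even without observation noise (Theorem 1).
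- We prove an $\tilde\Omega(\min\{\bar\beta,\beta^{4/3}+\bar\beta^{1/2}\})$ lower bound on the number of stages (Theorem 2).
- We show that Chebyshev Thresholding (ChebT) matches the first bound up to absolute constants (Theorem 3).
- We propose Sequential Rollout with Validation (SeRV), which matches the second bound up to logarithmic factors (Theorem 4).

## 2 Related Work

**Rollouts under interference.** Yu et al. [3] treat additive interference on an unknown network. For a known order $\beta$, the evenly spaced rollout of [1] has variance $O\big((d^2\beta^2B^2+\beta\sigma^2)(\beta/p)^{2\beta}/n\big)$, in the notation of Section 3. To apply this guarantee when the order is unknown, one must replace $\beta$ by $\bar\beta$ and run $\bar\beta+1$ stages. Two-stage designs [2] trade variance for bias and also require $\beta$. Minimax bounds for a given interference graph appear in [4, 5].

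**Model selection under interference.** Han et al. [6] use rollouts to test for interference, and Boyarsky et al. [7] use them to select among outcome models. Tiwari and Basu [8] give randomization tests of model specification, including the order. To our knowledge, no earlier work gives order-adaptive error bounds in the model of [1], or lower bounds on the error or the stages that adaptation requires.

**Adaptation and polynomial extrapolation.** Logarithmic costs of adaptation go back to Lepski [9] and Brown and Low [10], and thresholding to Donoho and Johnstone [11]. Theorems 1 and 3 follow their patterns. The additional work is to construct networks whose individual outcomes do not reveal the order. Chebyshev points are classical in extrapolation design [12], and sampling from the arcsine law is used in robust polynomial regression [13]. Our Lemma 6 is an integrated variant of growth bounds for polynomials that are bounded on a grid [14, 15]. None of these works on polynomials treats an unknown degree with sequential queries that can only move forward.

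## 3 Preliminaries and Problem Statement

There are $n$ units. When the set $A\subseteq[n]$ is treated, unit $i$ has outcome
$$Y_i(A)=\sum_{S\subseteq \mathcal N_i\cap A,\ |S|\le\beta}c_{i,S},\qquad \sum_S|c_{i,S}|\le B .$$
The neighborhoods $\mathcal N_i$ are unknown. Each has at most $d$ elements, and each unit lies in at most $d$ of them. Let $\mathcal C_\beta$ be the class of these models, where $1\le\beta\le\bar\beta\le d$. This is the model of [1], except that we do not insist on $i\in\mathcal N_i$, which changes $d$ by at most one. With $V(A)=\frac1n\sum_iY_i(A)$, the target is $\tau=V([n])-V(\emptyset)$.

A *rollout* selects sets $A_1\subseteq A_2\subseteq\cdots$. At stage $r$ it observes every $Y_i(A_r)$ plus independent $N(0,\sigma^2)$ noise. Its sets, its stopping time and its estimate $\hat\tau$ may be randomized and may depend on all earlier observations. It has *budget* $p\in(0,1/2]$ if the probability of treating more than $pn+n^{2/3}$ units tends to zero, uniformly over models. This covers both hard caps and Bernoulli assignment.

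The parameters $d,B,\sigma,\bar\beta$ are known. In the lower bounds, $n\to\infty$ with all other parameters fixed. The symbols $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Rollouts and Polynomial Extrapolation

As in [1], our algorithms draw independent uniform $U_j\in[0,1]$. To *measure at* $x\in[-1,1]$ means to treat $A(x)=\{j:U_j\le p(1+x)/2\}$ and record the average observation $\hat V(x)$. The function $F(x)=\mathbb E V(A(x))$ is a polynomial of degree at most $\beta$, and
$$\tau=\Lambda(F):=F(x_*)-F(-1),\qquad x_*=2/p-1 .$$
Let $\rho=x_*+\sqrt{x_*^2-1}$. Then $2/p\le\rho\le4/p$ and $\rho>5.8$. The Chebyshev polynomials satisfy $T_k(x_*)=(\rho^k+\rho^{-k})/2$.

### 3.2 Adaptation to the Order

For a rollout with $N+1$ stages, where $N\ge\bar\beta$, define
$$s_k^2=\frac1n\Big(\frac{dpB^2}{k^2}+\frac{\sigma^2}{N}\Big),\qquad v_k=\rho^{2k}s_k^2 .$$
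Mean squared error $O(v_\beta)$ is attainable when $\beta$ is known (see Theorem 3). Since $\rho^2/4\le v_{k+1}/v_k\le\rho^2$,
$$2(\beta-1)\log(1/p)\le\log(v_\beta/v_1)\le2(\beta-1)\log(4/p).\tag{1}$$

Let $\nu^2=(dpB^2+\sigma^2)/n$. With a known order, $\beta+1$ stages give error $O(\nu\rho^\beta)$. We count stages among rollouts that come close to this error at every order.

**Definition 1 (Competitive Rollout).** For $H\ge1$, a rollout is *$H$-competitive* if it never uses more than $H$ stages and, for every $\beta\le\bar\beta$ and every model in $\mathcal C_\beta$,
$$\Pr\big(|\hat\tau-\tau|\le H\nu\rho^\beta\big)\ge0.99 .$$

We think of $H$ as polynomial in $\bar\beta$.

### 3.3 Lower Bounds on Error and Stages

**Theorem 1 (Lower Bound on Error).** *Let $\sigma\ge0$, $\lambda\ge1$ and $v_\beta\ge C\lambda v_1$. Suppose a rollout with budget $p$ and at most $N+1$ stages has mean squared error at most $\lambda v_1$ on $\mathcal C_1$. Then, for all large $n$, some model in $\mathcal C_\beta$ has*
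$$\mathbb E(\hat\tau-\tau)^2\ge c\,v_\beta\log\frac{v_\beta}{\lambda v_1}.$$

*Proof sketch.* We plant a few higher-order outcomes among additive ones. Each outcome jumps exactly once as units are treated. A mixture of AND and OR rules makes the density of the signed jump times differ from the additive case by a small multiple of a Legendre polynomial. This is hard to detect within the budget but changes $\tau$ substantially. The full proof is in Appendix B.

**Theorem 2 (Lower Bound on Stages).** *Let $\sigma>0$, $D\ge1$ and $L=\log\big(3H\bar\beta\sqrt{1+dpB^2/\sigma^2}\big)$. Suppose that, for all large $n$, a rollout with budget $p$ is $H$-competitive and, on every model in $\mathcal C_\beta$, stops within $D$ stages with probability at least $0.99$. Then*
$$D\ge c\,L^{-4/3}\min\{\bar\beta,\ \beta^{4/3}+\bar\beta^{1/2}\}.$$

*Proof sketch.* A polynomial of degree $q$ that is bounded outside a gap of width $\omega$ can reach about $\rho^qe^{cq\omega^2}$ at $x_*$. It can do so while vanishing at any $cq\omega$ points of the gap. Hence a rollout cannot skip gaps of width about $\bar\beta^{-1/2}$, which gives the term $\bar\beta^{1/2}$. Moreover, up to the far end of the gap, this polynomial is close to one of degree $O(q\sqrt\omega)$. For $\omega\approx q^{-1/2}$, that degree is about $q^{3/4}$. A rollout that uses few stages at order $q^{3/4}$ therefore crosses the gap before it notices anything. The full proof is in Appendix C.

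## 4 Proposed Approach

We first describe ChebT, which has a fixed schedule and a parameter $\lambda\ge1$. It measures at $x_r=-\cos(\pi r/N)$ for $r=0,\dots,N$, and writes the interpolating polynomial as $\sum_{k=0}^N\hat a_kT_k$. With $u_k=\log^+(v_k/(\lambda v_1))$ and a large absolute constant $C_0$, it outputs
$$\hat\tau=\sum_{k=1}^N\Lambda(T_k)\,\hat a_k\,\mathbf 1\{|\hat a_k|>C_0s_k\sqrt{u_k}\}.$$

**Theorem 3 (Error of ChebT).** *Assume $np\ge dN\log\rho$. For every $\beta\le\bar\beta$ and every model in $\mathcal C_\beta$,*
$$\mathbb E(\hat\tau-\tau)^2\le C\Big[\lambda v_1+v_\beta\Big(1+\log^+\frac{v_\beta}{\lambda v_1}\Big)\Big].$$

The proof is in Appendix D. If $\beta$ is known, the choice $\lambda=v_\beta/v_1$ gives $O(v_\beta)$. If it is not, $\lambda=1$ costs the factor $1+(\beta-1)\log(1/p)$, by (1). Theorem 1 shows that this factor, and the whole trade-off in $\lambda$, cannot be improved.

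ChebT runs at least $\bar\beta+1$ stages even on an additive model. We next present SeRV, which also adapts the number of stages.

### 4.1 SeRV: Sequential Rollout with Validation

Let $\mu$ be the arcsine probability measure on $[-1,1]$, and let $L_0=\log(3\bar\beta)$. Cut $[-1,1]$ at $0$ and at $\pm(1-2^{-i})$ for $1\le i\le\lceil\log_2\bar\beta\rceil+11$. Drop the two outermost intervals and call the others *pieces*, each half-open on the right. The density of $\mu$ varies by a factor of at most $2$ on a piece. Each piece carries $\bar\beta+1$ equally spaced *restart points*, including its endpoints.

**Algorithm 1: SeRV** (with large absolute constants $C_1,C_2,C_3$)

1. Set $\Delta=C_1\nu L_0$, $M=\lceil C_2\bar\beta^{1/2}L_0\rceil$ and $G\equiv0$. Write $k(M)=\lfloor(M^3/\log M)^{1/4}\rfloor$. Measure at $-1$. Let $a$ be the left end of the first piece.
2. If $M\ge\bar\beta$, measure at the $\bar\beta+1$ Chebyshev extreme points of $[a,1]$, set $G$ to their interpolant on $[a,1]$, and go to Line 6.
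3. Start a *run*. Let $I$ be the piece containing $a$. Cut the part of $I$ to the right of $a$ into *cells* at the points $a+|I|M^{-2}(1+1/M)^i$, $i\ge0$.
4. For each cell from left to right, measure at its left end and then at a uniformly random point of the cell. Test whether some polynomial of degree at most $k(M)$ is within $\Delta$ of all measurements of this run.
   - If so, set $G$ to that polynomial from $a$ to the right end of the cell.
   - If not, double $M$ and end the run.
5. Move $a$ to the first restart point at or after the right end of the last visited cell. If $a$ lies in a piece, go to Line 2.
6. Find a polynomial $\hat P$ of least degree such that, for some set $Z$ with $\mu(Z)\le1/(16\bar\beta^{1/2})$,
$$\int_{Z^c}\log\Big(1+\frac{|\hat P-G|}{L_0\Delta}\Big)d\mu\le C_3 .$$
Output $\hat\tau=\hat P(x_*)-\hat V(-1)$, or $0$ if there is no such polynomial.

The left ends of the cells constrain the fit, and the random points check it (Line 4). The resulting piecewise polynomial $G$ may be far from $F$ near the ends of a run, and arbitrarily wrong on a small set. The final fit therefore uses a trimmed logarithmic loss (Line 6), which is the quantity that controls extrapolation.

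**Theorem 4 (Stages of SeRV).** *Assume $np\ge d$. SeRV never uses more than $C\bar\beta L_0^2$ stages. For every $\beta\le\bar\beta$ and every model in $\mathcal C_\beta$, with probability at least $0.99$,*
$$|\hat\tau-\tau|\le CL_0^2\,\nu\rho^\beta\qquad\text{and}\qquad\#\text{stages}\le CL_0^3\min\{\bar\beta,\ \beta^{4/3}+\bar\beta^{1/2}\}.$$

*Proof sketch.* The proof has three steps. First, a polynomial of degree $k(M)$ that is bounded on a grid of mesh $1/M$ has a bounded average logarithm, although its maximum may be huge. Second, the random points confine all other disagreement between $F$ and $G$ to a set of measure $s=O(\bar\beta^{-1/2})$. Third, such a set costs only a factor $e^{O(\beta s^2)}$ in extrapolation. The full proof is in Appendix E.

Thus SeRV is $\tilde O(\bar\beta)$-competitive, and Theorem 2 shows that its number of stages is optimal up to logarithms at all orders simultaneously. That number is about $\bar\beta^{1/2}$ for $\beta\le\bar\beta^{3/8}$, about $\beta^{4/3}$ for $\bar\beta^{3/8}\le\beta\le\bar\beta^{3/4}$, and about $\bar\beta$ beyond.

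## 5 Conclusion

We determined the cost of an unknown interaction order in staggered rollouts: a factor of order $\beta\log(1/p)$ in mean squared error, and $\tilde\Theta(\min\{\bar\beta,\beta^{4/3}+\bar\beta^{1/2}\})$ stages. Both lower bounds are asymptotic in $n$. The stage bounds concern a fixed confidence level, and the stage lower bound uses $\sigma>0$. The tests in SeRV are linear programs, but we do not claim that its final fit is efficiently computable. An efficient fit and a noiseless stage lower bound remain open.

## A. Classical Facts and a Reduction

### A.1 Classical Facts

We use the following standard facts [16, 17]. Norms of polynomials are supremum norms on $[-1,1]$ or on the circle.

- **Bernstein.** A trigonometric polynomial $T$ of degree $k$ has $\|T'\|\le k\|T\|$.
- **Bernstein–Walsh.** If $\deg R\le q$, then $|R(z)|\le\|R\|\,|z+\sqrt{z^2-1}|^q$ for complex $z$, using the branch of modulus at least one. In particular, $|R(z)|\le\|R\|e^{Cq|z-b|}$ for $b\in[-\frac12,\frac12]$.
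- **Trigonometric Remez.** If $\deg R\le q$ and $\mu\{|R|>1\}\le s\le\frac14$, then $\|R\|\le e^{Cqs}$.
- **Fejér–Riesz.** A nonzero, even, nonnegative trigonometric polynomial of degree at most $q$ equals $|\Phi(e^{i\theta})|^2$ for a real polynomial $\Phi$ of degree at most $q$, with $\Phi(0)>0$ and no zeros in the open unit disc.
- **Poisson–Jensen.** Let $\varpi$ be the Poisson measure of the point $1/\rho$. Its density with respect to the uniform law on the circle lies in $[\frac23,\frac32]$. A polynomial $\Phi$ has $\log|\Phi(1/\rho)|\le\int\log|\Phi|\,d\varpi$, with equality if it has no zeros in the open disc.
- **Lebesgue constant.** Interpolation at $q+1$ Chebyshev extreme points amplifies uniform errors by at most $C\log(3q)$.

For $\ell\ge2$, the Fejér kernel $K_\ell(y)=\big(\frac{\sin(\ell y/2)}{\ell\sin(y/2)}\big)^2$ has degree $\ell-1$, takes values in $[0,1]$, and has $K_\ell(0)=1$. Its mean is $1/\ell$, and the mean of its square is at least $2/(3\ell)$. For $|y|\le\pi$,
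$$K_\ell(y)\le\pi^2/(\ell y)^2,\qquad 1-K_\ell(y)\ge c\min\{1,\ell^2y^2\}.\tag{2}$$

### A.2 Reduction to One-Pass Regression

In *one-pass regression*, a learner sequentially selects $-1\le x_1\le x_2\le\dots\le1$, observes $g(x_r)$ plus standard Gaussian noise, and estimates $\Lambda(g)$. Define the *mean-field model* by
$$Y_i(A)=\sigma g(x(A))/\sqrt n,\qquad x(A)=\min\{2|A|/(pn)-1,\ 1\}.$$
In this model the rescaled average observation is $g(x(A))+N(0,1)$, and the deviations from the average are independent noise. A rollout applied to it is therefore a one-pass learner.

In all lower bounds we stop a rollout just before it exceeds $pn+n^{2/3}$ treated units. This changes probabilities by $o(1)$.

**Lemma 1.** *Fix $\sigma>0$, a bound on the number of stages, and a polynomial $g$ of degree at most $q\le d$. For large $n$ there is a prior on $\mathcal C_q$ under which $\tau=\sigma\Lambda(g)/\sqrt n$ and the transcript is within $o(1)$ in total variation of the mean-field transcript, uniformly over rollouts.*

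*Proof.* Write $g(2t/p-1)=\sum_sg_st^s$. For a uniform bijection $\pi:\mathbb Z_n\to[n]$, set
$$Y_i(A)=\frac{\sigma}{\sqrt n}\sum_{s=0}^qg_s\prod_{l=1}^s\mathbf 1\{\pi(i+l)\in A\}.$$
For large $n$ this model lies in $\mathcal C_q$, and it has the stated $\tau$. Let $\sigma e_\pi(A)\in\mathbb R^n$ be its difference from the mean-field outcome vector. The entries of $e_\pi(A)$ are $O(n^{-1/2})$.

We use the second moment method, taking expectations under the mean-field model. For a shift $e$, the likelihood ratio is
$$\mathcal L_e=\exp\sum_r\big(\langle e(A_r),\xi_r\rangle-\tfrac12\|e(A_r)\|_2^2\big),$$
where $\xi_r$ is the standardized noise. For independent $\pi,\pi'$,
$$\mathcal L_{e_\pi}\mathcal L_{e_{\pi'}}=\mathcal L_{e_\pi+e_{\pi'}}\exp(\Gamma),\qquad\Gamma=\sum_r\langle e_\pi(A_r),e_{\pi'}(A_r)\rangle .$$
Here $\Gamma$ is bounded, and $\mathcal L_{e_\pi+e_{\pi'}}$ has mean one and bounded second moment. By Cauchy–Schwarz, the $\chi^2$ divergence of the mixture is $O((\mathbb E\Gamma^2)^{1/2})$.

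Under the mean-field model, the sets $A_r$ are independent of $\pi,\pi'$. For fixed $A$,
$$\mathbb E\langle e_\pi(A),e_{\pi'}(A)\rangle^2=\sum_{i,j}\big(\mathbb E[e_{\pi,i}(A)e_{\pi,j}(A)]\big)^2 .$$
The $O(n)$ pairs with overlapping windows contribute $O(1/n)$. For any other pair, the $2q$ indicators involved are within $O(1/n)$ in total variation of independent Bernoulli$(|A|/n)$ variables. Since $|A|/n\le p+n^{-1/3}$, the inner expectation is $O(n^{-5/3})$. Hence $\mathbb E\Gamma^2\to0$. ∎

By dominated convergence, the conclusion also holds on average over any fixed prior on $g$.

## B. Proof of Theorem 1 (Lower Bound on Error)

**Lemma 2.** *Fix $\beta\ge2$ and $\kappa>0$. For large $n$ there are priors $\Pi_0$ on $\mathcal C_1$ and $\Pi_1$ on $\mathcal C_\beta$, and a number $\delta\ge c\sqrt{\kappa v_\beta}$, such that $\mathbb E_0\tau^2\le v_1$ and $\mathbb E_1(\tau-\delta)^2\le v_1$. Moreover, every event $E$ of a rollout with at most $N+1$ stages satisfies*
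$$\mathbb P_1(E)\le\sqrt{e^\kappa\,\mathbb P_0(E)}+o(1).\tag{3}$$

*Proof.* By Cauchy–Schwarz, (3) follows if the transcript can be simulated, up to $o(1)$, from data whose likelihood ratio has second moment at most $e^\kappa$.

**Case 1: $\sigma^2/N\ge dpB^2/\beta^2$.** Let $\Pi_0$ be the zero model. Obtain $\Pi_1$ from Lemma 1 with $g=\sqrt{\kappa/(N+1)}\,T_\beta$. Since $\sum_rg(x_r)^2\le\kappa$, the one-pass likelihood ratio has second moment at most $e^\kappa$. Take $\delta=\sigma\Lambda(g)/\sqrt n$.

**Case 2: $\sigma^2/N<dpB^2/\beta^2$.** With $P_k$ the Legendre polynomials, define
$$g(t)=\sqrt{(2\beta-1)/p}\int_0^tP_{\beta-1}(2y/p-1)\,dy .$$
Then $\int_0^pg'^2=1$. The Legendre recurrence gives $P_{k+1}(x_*)\ge3P_k(x_*)$. Also $P_\beta(x_*)\ge\binom{2\beta}{\beta}4^{-\beta}\rho^\beta\ge\rho^\beta/(2\sqrt\beta)$. Hence
$$g(1)=\frac{\sqrt p\,\big(P_\beta(x_*)-P_{\beta-2}(x_*)\big)}{2\sqrt{2\beta-1}}\ge c\sqrt p\,\rho^\beta/\beta .$$
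Fix $p'\in(p,1)$ with $\int_0^{p'}g'^2\le2$.

**Trigger rules.** Switch on $\beta$ bits at independent uniform times. A nonconstant monotone Boolean function of these bits *fires* when it becomes $1$. The rule $z_1\cdots z_s$ fires by time $t$ with probability $t^s$. For $s\ge2$, the rule $z_1\vee(z_2\cdots z_s)$ does so with probability $t+t^{s-1}-t^s$. The absolute coefficients of each rule sum to at most $3$.

Subtracting $t$ from these probabilities gives $t^s-t$ and $t^{s-1}-t^s$. The second family telescopes to $t-t^s$. So nonnegative combinations produce every polynomial of degree at most $\beta$ that vanishes at $0$ and $1$. For a small fixed $\eta>0$, it follows that $(t\pm\eta g(t))/(1\pm\eta g(1))$ are the firing laws of mixtures of these rules, with the remaining weight on $z_1$. Thus there is a random signed rule $(\varepsilon,f)$ with
$$\Pr(\varepsilon=\pm1,\ f\text{ fires by }t)=(t\pm\eta g(t))/2 .\tag{4}$$

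**The priors.** Fix a large integer $b$ and form $m=\lfloor n/(bd)\rfloor$ blocks. Each block has $b$ fixed groups of $d$ units, and all units of a group have the same outcome. Units outside the groups have outcome zero. Each block also has $bd$ *slots*: one for each group, and $b(d-1)\ge b$ spare ones. Add unused slots to reach $n$, and match slots to units by a uniform bijection. A slot is on when its unit is treated.

Under $\Pi_0$, each group has outcome $\frac B3\varepsilon z$, where $z$ is its slot and $\varepsilon$ is an independent fair sign. Under $\Pi_1$, each block independently, with probability $\theta$, changes one uniformly chosen group. That group receives outcome $\frac B3\varepsilon f$, drawn as in (4) and applied to its own slot and $\beta-1$ spare slots. These models lie in $\mathcal C_1$ and $\mathcal C_\beta$, respectively.

**Simulating the rollout.** Give the slots independent uniform times. For each block, list the (firing time, sign) of each group. Then list, in random order, the times of the $b(d-1)$ slots that cause no firing. Replace every entry whose time exceeds $p'$ by a blank. List the times of the unused slots in the same way; they have the same law under both priors.

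Whichever unit the rollout treats next, its slot is uniform among the slots still off, given the past and the rules. We may therefore couple the experiment so that the $j$th treated unit occupies the slot with the $j$th smallest time. With probability $1-o(1)$, at least $pn+n^{2/3}$ times are at most $p'$. On that event, the lists determine every noiseless outcome that the rollout sees.

**The divergence.** Under $\Pi_0$, the entries of a block's list $X$ are independent. Under $\Pi_1$, their relative density is $1+\theta(\mathbb E_I\phi(X_I)-1)$. Here $I$ consists of one uniform group position and $\beta-1$ uniform distinct spare positions. The function $\phi\le2\beta$ is the relative density of the entries produced by the planted rule.

By (4), the first marginal of $\phi$ is $1+\varepsilon\eta g'(t)$ for $t\le p'$, and $1$ on the blank. The unsigned firing time is uniform, and the $\beta$ times together have constant intensity $\beta$. So the other marginals equal $1$.

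For independent $I,I'$, the covariance of $\phi(X_I)$ and $\phi(X_{I'})$ under $\Pi_0$ is therefore as follows.

- It is zero if they share no position, or only one spare position.
- It is at most $2\eta^2$ if they share only the group position, which has probability at most $1/b$.
- It is at most $4\beta^2$ otherwise, which has probability at most $C\beta^4/b^2$.

For large $b$, the $\chi^2$ divergence of one block is thus at most $3\theta^2\eta^2/b$. Choose $\theta$ so that $3m\theta^2\eta^2/b=\kappa$, which is possible for large $n$. The likelihood ratio of all the lists then has second moment at most $e^\kappa$.

Finally, $\tau$ is $Bd/(3n)$ times the sum of the signs. Blocks are independent, and the product of two distinct signs in a block has mean zero. So $\operatorname{Var}\tau\le dB^2/n\le v_1$ under both priors. The means are $0$ and
$$\delta=\frac{Bd}{3n}\,m\theta\eta\,g(1)\ge cB\sqrt{\kappa d/n}\;g(1)\ge c\sqrt{\kappa v_\beta}.\qquad∎$$

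*Proof of Theorem 1.* The hypothesis forces $\beta\ge2$. Apply Lemma 2 with $\kappa=\frac12\log(v_\beta/(\lambda v_1))$ and $E=\{\hat\tau>\delta/2\}$. Since $\mathbb E_0\hat\tau^2\le4\lambda v_1$, Markov's inequality gives $\mathbb P_0(E)\le Ce^{-2\kappa}/\kappa$. If the constant in the hypothesis is large, (3) gives $\mathbb P_1(E)\le\frac12$ for large $n$. Hence $\mathbb E_1(\hat\tau-\delta)^2\ge\delta^2/8$, and
$$\mathbb E_1(\hat\tau-\tau)^2\ge\delta^2/16-v_1\ge c\kappa v_\beta.\qquad∎$$

## C. Proof of Theorem 2 (Lower Bound on Stages)

In the next two lemmas, $J=(a,b)\subset[-\frac12,\frac12]$ has length $\omega\le1/25$, and $q$ is an integer with $q\omega\ge C$.

**Lemma 3.** *There is an absolute $c_0>0$ with the following property. For every $X\subset J$ with $|X|\le c_0q\omega$, some polynomial $R$ of degree at most $q$ satisfies*
$$R=0\text{ on }X,\quad |R|\le1\text{ on }[-1,1]\setminus J,\quad\|R\|\le e^{q\omega},\quad\Lambda(R)\ge\tfrac14\rho^qe^{cq\omega^2}.$$

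*Proof.* Let $\ell=\lceil38/\omega\rceil$, $m=\lfloor q/(6\ell)\rfloor\ge cq\omega$, $K=K_\ell$ and $S=1+K^2-K/36$. Let $\cos\theta_0$ be the midpoint of $J$, and write the points of $X$ as $\cos\theta_j$ for $1\le j\le|X|$. Define
$$W(\theta)=\big[S(\theta-\theta_0)S(\theta+\theta_0)\big]^m\prod_{j=1}^{|X|}\big(1-K(\theta-\theta_j)\big)\big(1-K(\theta+\theta_j)\big).$$
For small $c_0$ we have $|X|\le m$. Then $W$ is even, has degree at most $6\ell m\le q$, and satisfies $0\le W\le4^m$. It vanishes when $\cos\theta\in X$. If $\cos\theta\notin J$, both $\theta\pm\theta_0$ are at distance at least $\omega/2$ from $2\pi\mathbb Z$. There (2) gives $K\le1/36$, so $W(\theta)\le1$.

We have $\log S\ge K^2/2-K/18$. So every translate of $\log S$ has $\varpi$-integral at least $(\frac29-\frac1{12})/\ell\ge1/(8\ell)$. By (2), every translate of $\log(1-K)$ has integral at least $-C/\ell$. For small $c_0$,
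$$\int\log W\,d\varpi\ge\frac m{4\ell}-\frac{C|X|}{\ell}\ge cq\omega^2 .$$

We now use the Bernstein–Szegő construction. Take the Fejér–Riesz factor $\Phi(z)=\sum_j\Phi_jz^j$ of $W$, and set $R=\sum_j\Phi_jT_{q-j}$. Then $R(\cos\theta)=\operatorname{Re}\big(e^{-iq\theta}\Phi(e^{i\theta})\big)$. Thus $|R(\cos\theta)|\le\sqrt{W(\theta)}$, which gives the first three claims. Also
$$R(x_*)=\tfrac12\rho^q\Phi(1/\rho)+\tfrac12\rho^{-q}\Phi(\rho).$$
Poisson–Jensen gives $\Phi(1/\rho)\ge e^{cq\omega^2}$. The maximum principle gives $|\rho^{-q}\Phi(\rho)|\le2^m$. Since $|R(-1)|\le1$ and $m\le q/6$, the last claim follows. ∎

**Lemma 4.** *For $R$ as in Lemma 3, some polynomial $Q$ of degree at most $Cq\sqrt\omega$ satisfies $|R-Q|\le Cq$ on $[-1,b]$.*

*Proof.* Parametrize $[-1,b]$ by $x(\psi)=b-(1+b)\sin^2(\psi/2)$. Let $f(\psi)=R(x(\psi))$ and $\psi_0=5\sqrt\omega\le1$. For $\psi_0\le|\psi|\le\pi$ we have $x(\psi)\le a$, so $|f(\psi)|\le1$. For complex $|\psi|\le3\psi_0$ we have $|x(\psi)-b|\le C\omega$. By Bernstein–Walsh, there is a positive integer $m\le Cq\omega$ such that $|f|\le e^m$ on this disc and on the real line.

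Let $\gamma=e/\psi_0$ and
$$\chi(y)=\frac{\sin(m\gamma y)}{\pi y}\Big(\frac{\sin\gamma y}{\gamma y}\Big)^m .$$
The Fourier transform of $\chi$ is supported in $[-2m\gamma,2m\gamma]$. So $f*\chi$ is an even trigonometric polynomial of degree at most $2m\gamma\le Cq\sqrt\omega$. It equals $Q(x(\psi))$ for a polynomial $Q$ of that degree.

The range $|y|>\psi_0$ contributes at most $1$ to the convolution, because there $|\chi(y)|\le e^{-m}(\psi_0/|y|)^m/(\pi|y|)$. If $2\psi_0\le|\psi|\le\pi$, the range $|y|\le\psi_0$ contributes at most $2\psi_0m\gamma/\pi\le2m$. So $|f-f*\chi|\le2m+2$ at such $\psi$.

Now let $|\psi|\le2\psi_0$. In the integral over $[-\psi_0,\psi_0]$, move the path to the lower half of the circle $|y|=\psi_0$, and split $\sin(m\gamma y)$ into exponentials. Then move the term containing $e^{im\gamma y}$ to the upper half. This produces the residue $f(\psi)$. On the circle, $|\sin(\gamma y)/(\gamma y)|^m\le e^{-m}e^{m\gamma|\operatorname{Im}y|}$, and each exponential cancels the last factor on its own half. The two arcs therefore contribute at most $1$ in total. Hence $|f-f*\chi|\le2$. ∎

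*Proof of Theorem 2.* By Lemma 1, for large $n$ the rollout gives a one-pass learner with at most $H$ queries. Under each of the finitely many priors used below, this learner has two properties:

- If the prior is on degree at most $\beta$, it makes at most $D$ queries with probability at least $0.98$.
- If the prior is on degree at most $q\le\bar\beta$, its error is at most $e^L\rho^q$ with probability at least $0.98$.

Let $C_4$ be large, and let $C_5$ be large in terms of $C_4$. For an integer $q\in[C_5L,\bar\beta]$, set $\omega=1/\lfloor\sqrt{q/(C_4L)}\rfloor$. Then Lemmas 3 and 4 apply, and $C_4L\le q\omega^2\le4C_4L$. Since $H,q\le e^L$, every $R$ from Lemma 3 has
$$\Lambda(R)\ge C_6\sqrt H\,q^2e^L\rho^q,\tag{5}$$
where $C_6$ can be made arbitrarily large by the choice of $C_4$.

Split $[-\frac12,\frac12]$ into $1/\omega$ open gaps of length $\omega$. For a prior on degree at most $\beta$, averaging over the gaps and applying Markov's inequality gives a gap $J=(a,b)$ with
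$$\Pr(\text{at most }10D\omega\text{ queries lie in }J)\ge0.88 .\tag{6}$$

**The term $\bar\beta^{1/2}$.** Take $q=\bar\beta$ and suppose $10D\omega<1$. Apply (6) to $g=0$, so that the learner avoids $J$ with probability at least $0.88$. Take $R$ from Lemma 3 with $X=\emptyset$, and let $g_\pm=\pm R/(10\sqrt H)$.

Stop the learner if it is about to query in $J$. The Kullback–Leibler divergence of the stopped transcripts under $0$ and $g_\pm$ is at most $1/200$. So their total variation distance is at most $0.05$. Under $0$, with probability at least $0.44$, the learner avoids $J$ and returns an estimate on one particular side of zero. Under the alternative of the opposite sign, it then errs by at least $\Lambda(R)/(10\sqrt H)$ with probability at least $0.39$. By (5), this contradicts its accuracy.

Hence $D\ge1/(10\omega)\ge c\sqrt{\bar\beta/L}$. If $\bar\beta<C_5L$, the last bound follows from $D\ge1$.

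**The term $\beta^{4/3}$.** Take $q=\lfloor\min\{\bar\beta,\,c\beta^{4/3}L^{-1/3}\}\rfloor$, and first assume $q\ge C_5L$. The degree bound $k$ of Lemma 4 is $O(q^{3/4}L^{1/4})$. For small $c$ and large $C_5$, we have $k\le\min\{\beta,q\}$. Suppose $D\le c_0q/10$.

Let $P$ be a Gaussian polynomial of degree at most $k$, with density proportional to $\exp(-\frac\epsilon2\int_{-1}^1P^2)$. The polynomials $Q$ from Lemma 4 are uniformly bounded on $[-1,-\frac12]$. So we can fix $\epsilon>0$, independently of the gap, such that $\epsilon\int_{-1}^1Q^2\le1$ for all of them. Choose $J=(a,b)$ by (6) for this prior.

Let $h$ be an independent Gaussian polynomial of degree at most $q$, with density proportional to $\exp(-\frac\zeta2\int_{-1}^bh^2)$, where $\zeta=10^5Hq^2$. Expanding in Legendre polynomials gives
$$\mathbb Eh(x)^2\le2(q+1)^2/\zeta\le10^{-4}/H\qquad(x\in[-1,b]).$$
Stop the learner when it is about to query beyond $b$. By convexity of the divergence and Pinsker's inequality, the stopped transcripts under $P$ and $P+h$ are within $0.01$ in total variation. The learner cannot return to $J$ afterwards. Hence, under $g=P+h$, the set $X$ of its queries in $J$ has size at most $c_0q\omega$ with probability at least $0.87$.

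Given the full transcript, $(P,h)$ is Gaussian, because the selection and stopping rules contribute no factor depending on $(P,h)$ to the likelihood. Its precision form is
$$\mathcal Q(P,h)=\epsilon\int_{-1}^1P^2+\zeta\int_{-1}^bh^2+\sum_r(P+h)(x_r)^2 .$$
The posterior variance of $\Lambda(g)$ is the supremum of $\Lambda(P+h)^2/\mathcal Q(P,h)$ over nonzero pairs. When $|X|\le c_0q\omega$, evaluate this ratio at $(Q,R-Q)$, with $R$ and $Q$ given by Lemmas 3 and 4 for this $X$. We have
$$\mathcal Q(Q,R-Q)\le1+C\zeta q^2+H\le CHq^4 .$$
By (5), the posterior standard deviation is at least $10e^L\rho^q$. The error then exceeds $e^L\rho^q$ with conditional probability at least $0.9$, a contradiction.

Hence $D\ge c_0q/10$. If $q<C_5L$, we use $D\ge1\ge c(q+1)/L$ instead. In both cases $D\ge cL^{-4/3}\min\{\bar\beta,\beta^{4/3}\}$. Combining the two terms proves the theorem. ∎

## D. Error Proof of ChebT

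**Lemma 5.** *Let $w:[0,1]\to[-1,1]$ vanish on $(p,1]$. Let $X_i=\sum_{S\ne\emptyset}c_{i,S}\,w(\max_{j\in S}U_j)$ and $X=\frac1n\sum_iX_i$. For $u\ge0$,*
$$\Pr\big(|X-\mathbb EX|>2B\sqrt{dpu/n}+4Bdu/n\big)\le2e^{-u}.$$

*Proof.* We have $|X_i|\le B$, and Minkowski's inequality gives $\mathbb EX_i^2\le pB^2$. Thus $\log\mathbb Ee^{y(X_i-\mathbb EX_i)}\le y^2pB^2$ for $|y|\le1/(2B)$.

Finner's inequality [18] states that $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^d)^{1/d}$ for nonnegative functions of independent variables, if each variable enters at most $d$ of the functions. It gives $\log\mathbb Ee^{y(X-\mathbb EX)}\le y^2dpB^2/n$ for $|y|\le n/(2dB)$. Chernoff's bound completes the proof. ∎

*Proof of Theorem 3.* For $1\le k<N$,
$$\hat a_k=(-1)^k\frac2N\sum_{r=0}^N{}''\,\hat V(x_r)\cos(\pi kr/N),$$
where the two end terms are halved. For $k=N$, the whole expression is also halved.

The weights sum to zero, so the constants $c_{i,\emptyset}$ cancel. Any other term $c_{i,S}$ receives the sum of the weights from the stage at which $S$ is first fully treated. By the Dirichlet kernel formula, this sum has absolute value at most $1/(N\sin(\pi k/2N))\le1/k$. The Gaussian part of $\hat a_k$ has variance at most $4\sigma^2/(nN)$. With $a_k=\mathbb E\hat a_k$, Lemma 5 gives
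$$\Pr\Big(|\hat a_k-a_k|>Cs_k\big(\sqrt u+u\sqrt{d/(np)}\big)\Big)\le4e^{-u}.\tag{7}$$
In particular, $\mathbb E(\hat a_k-a_k)^4\le Cs_k^4$. Since $\deg F\le\beta\le N$, we have $a_k=0$ for $k>\beta$ and $\tau=\sum_{k=1}^\beta\Lambda(T_k)a_k$. Also $|\Lambda(T_k)|\le\rho^k$.

For $k\le\beta$, thresholding changes $\hat a_k$ by at most $C_0s_k\sqrt{u_k}$. So the $k$th term of $\hat\tau-\tau$ has $L^2$ norm at most $C\sqrt{v_k(1+u_k)}$. Since $v_{k+1}\ge8v_k$, these norms sum to at most $C\sqrt{v_\beta(1+u_\beta)}$.

For $k>\beta$, apply (7) with $u=4u_k\le8N\log\rho\le8np/d$. For large $C_0$, the coefficient is kept with probability at most $4e^{-4u_k}$. By Cauchy–Schwarz, its term has $L^2$ norm at most
$$C\sqrt{v_k}\,e^{-u_k}=C\sqrt{v_k}\min\{1,\lambda v_1/v_k\}.$$
These norms sum to at most $C\sqrt{\lambda v_1}$. The triangle inequality completes the proof. ∎

## E. Stage and Error Proof of SeRV

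**Lemma 6.** *For every $M\ge C$ there is a function $\varphi_M\ge0$ with $\int_{-1}^1\varphi_M\,dx\le C$ and the following property. Suppose $\deg P\le k(M)$, and every point of $[-1,1]$ is within $2/M$ of a point of $[-1,1]$ where $|P|\le1$. Then $|P|\le e^{\varphi_M}$ on $(-1,1)$.*

*Proof.* Let $k=k(M)$, $m=\lceil302k^2/M\rceil$ and $\ell=\lceil k/m\rceil$. For large $M$, we have $m\le303k^2/M$ and $\ell\ge2$. Define
$$W(\theta)=P(\cos\theta)\,\big(1-K_\ell(2\theta)\big)^m .$$
It has degree at most $3k$, and zeros of order at least $2m$ at $0$ and $\pi$. We may assume $W\ne0$.

By Taylor's theorem and Bernstein's inequality, $|W(\theta)|\le\|W\|(3k\theta)^{2m}/(2m)!$. This is less than $\|W\|$ for $0\le\theta\le m/(5k)$, and the same holds near $\pi$. So $|W|$ attains its maximum at some $\theta\in[0,\pi]$ with $\sin\theta\ge m/(8k)$.

Choose $\theta'\in[0,\pi]$ with $|\cos\theta-\cos\theta'|\le2/M$ and $|W(\theta')|\le1$. Since $|\cos\theta-\cos\theta'|\ge|\theta-\theta'|\sin\theta/\pi$, we get $|\theta-\theta'|\le16\pi k/(Mm)$. Bernstein's inequality now gives
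$$\|W\|\le1+\frac{48\pi k^2}{Mm}\|W\|\le1+\tfrac12\|W\| .$$
So $\|W\|\le2$, and we may take $\varphi_M(\cos\theta)=\log2-m\log(1-K_\ell(2\theta))$. By (2), and because $|dx|=\sin\theta\,d\theta$,
$$\int_{-1}^1\varphi_M\,dx\le C+\frac{Cm\log M}{\ell^2}\le C+\frac{Ck^4\log M}{M^3}\le C.\qquad∎$$

**Lemma 7.** *Let $\deg R\le\beta$, $0<s\le\frac18$, $\mu(Z)\le s$ and $\int_{Z^c}\log^+|R|\,d\mu\le\kappa$. Then $|R(x_*)|\le\rho^\beta e^{3\kappa+C\beta s^2}$.*

*Proof.* By Markov's inequality, $|R|\le e^{\kappa/s}$ outside a set of measure at most $2s$. The Remez inequality gives $\log\|R\|\le\kappa/s+C\beta s$. Using this bound on $Z$ yields $\int\log^+|R|\,d\mu\le2\kappa+C\beta s^2$. Now apply Poisson–Jensen to the polynomial $z^\beta R((z+1/z)/2)$, whose value at $1/\rho$ is $\rho^{-\beta}R(x_*)$. ∎

*Proof of Theorem 4.* A run is specified by a restart point and a level $M<\bar\beta$. There are only polynomially many possible runs, cells and Line 2 points, in terms of $\bar\beta$. Draw the random points of all possible cells in advance, independently of the $U_j$.

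**Measurement errors.** Apply Lemma 5, with $w$ an indicator, at every possible measurement point. Apply a Gaussian tail bound at every stage. Since $np\ge d$, a union bound shows that for large $C_1$, with probability at least $0.995$, every measurement satisfies
$$|\hat V(x)-F(x)|\le\Delta .\tag{8}$$

**Validation.** Consider a possible run starting at $a$ in a piece $I$ at level $M$, and a cell endpoint $b$ with $b-a\ge|I|/M$. All its cells in $[a,b]$ have length at most $(b-a)/M$.

If some polynomial of degree at most $k(M)$ is within $2\Delta$ of $F$ at the left ends of these cells, fix one and call it $P_0$. Let $\varphi$ be $\varphi_M$ rescaled to $[a,b]$, and define the deterministic set
$$Z_{a,b,M}=\{x\in[a,b]:|F(x)-P_0(x)|>6\Delta e^{\varphi(x)}\}.$$
The random points of the run all miss this set with probability at most $\exp(-M|Z_{a,b,M}|/|I|)$, where $|\cdot|$ denotes length. By a union bound, with probability at least $0.995$, every such set that is missed has length at most $CL_0|I|/M$. Assume this event and (8) from now on.

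**Accuracy of $G$.** Let $[a,b]$ be the part of an actual run whose tests succeeded, and suppose $b-a\ge|I|/M$. By (8), $G$ is within $2\Delta$ of $F$ at all measured points of these cells. So $P_0$ exists, and $|G-P_0|\le4\Delta$ at the left ends. Lemma 6 gives $|G-P_0|\le4\Delta e^\varphi$. It follows that the random points missed $Z_{a,b,M}$, and that
$$|F-G|\le10\Delta e^\varphi\quad\text{on }[a,b]\setminus Z_{a,b,M}.\tag{9}$$
On the interval of Line 2, if it is used, the Lebesgue constant gives $|F-G|\le CL_0\Delta$.

Let $Z$ consist of the two dropped intervals and, for each run, the following sets:

- its set $Z_{a,b,M}$, or all of $[a,b]$ if $b-a<|I|/M$;
- its failed cell, if any, and the stretch from that cell to the next restart point.

The dropped intervals have measure at most $1/(32\bar\beta^{1/2})$. Each run adds at most $CL_0\mu(I)/M$. At most one run per piece ends without a failure, and at most one run per level ends with one. The runs therefore add at most $CL_0/M_0$ in total, where $M_0$ is the initial level. For large $C_2$, we get $\mu(Z)\le1/(16\bar\beta^{1/2})$.

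On each run, $\int_a^b\varphi\,d\mu\le C\mu([a,b])$, because the density of $\mu$ varies by a factor of at most $2$ there. The runs are disjoint. So (9) shows that $F$ satisfies the condition of Line 6 when $C_3$ is large.

**Extrapolation.** It follows that $\deg\hat P\le\beta$. Let $R=(\hat P-F)/(L_0\Delta)$. Outside the union of the two exceptional sets, which has measure at most $s=1/(8\bar\beta^{1/2})$, the integral of $\log^+|R|$ is at most $2C_3$. Lemma 7 gives $|R(x_*)|\le C\rho^\beta$. Together with (8) at $x=-1$, this gives $|\hat\tau-\tau|\le CL_0^2\nu\rho^\beta$.

**Counting stages.** There are $O(L_0)$ runs, and a run at level $M<\bar\beta$ has $O(ML_0)$ stages. This gives the unconditional bound $C\bar\beta L_0^2$.

Under (8), $F$ itself passes every test with $k(M)\ge\beta$. So the level never exceeds $M_*=\max\{M_0,\,2\beta^{4/3}L_0^{1/3}\}$. Line 2 adds $\bar\beta+1$ stages only if $M_*\ge\bar\beta$. The total is at most
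$$CL_0^2\min\{\bar\beta,M_*\}\le CL_0^3\min\{\bar\beta,\ \beta^{4/3}+\bar\beta^{1/2}\}.\qquad∎$$
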